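# Feedback Integrators: A First-Exit Proof of Non-Asymptotic Invariance and of Gain Selection under Euler Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback integrator applies a one-step method to $\dot x=f(x)-\alpha\nabla V(x)$, where $V\ge0$ is a first integral of $f$ that vanishes exactly on the set to be preserved. Assume that a sublevel set of $V$ is compact and that its only critical points are zeros of $V$. Bae and Chang proved that every smaller sublevel set of positive level is then positively invariant for small step sizes. We give a proof of a few lines, valid for every uniformly consistent method. A step that leaves the set must cross its boundary in a non-inward direction, and consistency forbids this. The proof needs no Hessian bound, Łojasiewicz inequality or case distinction. With one Taylor estimate, the same observation gives their fixed and stepwise adaptive gain theorems for Euler's method, for $V$ of class $C^2$. It also gives their theorem on periodically updated gains, where we keep the Łojasiewicz hypothesis and remove the accompanying upper bound on the gradient.

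## 1 Introduction

Let $\dot x=f(x)$, $x(0)=x_I$, be a system on a manifold embedded in $\mathbb R^n$, and suppose that $f$ extends to a $C^1$ vector field on an open neighborhood $U$ of the manifold. The exact solution stays in the set $\Lambda$ of points of the manifold at which given first integrals take their initial values. A numerical solution usually does not.

The feedback integrators of Chang, Jiménez and Perlmutter [2] correct this drift by means of a $C^2$ function $V:U\to\mathbb R_{\ge0}$ with $V^{-1}(0)=\Lambda$. Write $U^\varepsilon:=V^{-1}([0,\varepsilon])$. The following conditions are in force throughout.

**Assumption 1.** For some $\nu>0$:

- (A1) $\langle\nabla V,f\rangle=0$ on $U$;
- (A2) $U^\nu$ is compact;
- (A3) $\nabla V\neq0$ on $U^\nu\setminus\Lambda$.

Given a gain $\alpha>0$, one replaces $f$ by the surrogate field $Y:=f-\alpha\nabla V$, which equals $f$ on $\Lambda$. By (A1),

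$$\langle\nabla V,Y\rangle=-\alpha|\nabla V|^2. \tag{1}$$

One then integrates $Y$ by a one-step method,

$$x_{k+1}=x_k+hY_h(x_k). \tag{2}$$

It is shown in [2] that (2) has an attractor that converges to $\Lambda$ as $h\to0^+$. Bae and Chang [1] obtained the following guarantee, which holds from the first step.

**Theorem 1** ([1, Theorem 2]). *Let $V$ be analytic, let Assumption 1 hold, and let (2) have order $p\ge1$. For each $\varepsilon\in(0,\nu)$, the set $U^\varepsilon$ is positively invariant under (2) for all sufficiently small $h>0$.*

For Euler's method they also proved three theorems on the choice of gain [1, Theorems 3–5].

Their proof of Theorem 1 estimates how much $V$ changes in one step. It compares the step with the exact flow, bounds the Hessian on a neighborhood of $U^\varepsilon$, and encloses $|\nabla V|$ between two class-$\mathcal K$ functions. The decrease of $V$ degenerates near $\Lambda$, so the cases $V\le\varepsilon/2$ and $V>\varepsilon/2$ are treated separately. The same division recurs in the gain theorems.

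In this paper we examine only the point where a step would first leave $U^\varepsilon$. That point lies on the level $V=\varepsilon$, so the degeneracy near $\Lambda$ never arises. The part of the step before it lies in $U^\varepsilon$, so no larger neighborhood is needed. Theorem 2 below contains Theorem 1, and Theorems 3–5 contain the theorems with the same numbers in [1]. The proofs use elementary calculus and no result of [1].

**Remark 1** (Earlier work). Testing invariance on the boundary is Nagumo's idea [3], and its use with an error margin is familiar in sampled-data control [4]. Lyapunov estimates for one-step discretizations go back to Kloeden and Lorenz [5]. Other invariance results for numerical methods include [6], which derives uniform step size thresholds from strengthened pointwise ones, and [7], which concerns exponentially stable equilibria.

For gradient descent, that is $f=0$, it is known that a smoothness bound on the sublevel set itself suffices [8, Proposition 7]. A first-exit argument for this appears in [9, Theorem 3.1]. A first exit time is also used in the proof of [1, Theorem 3], at a higher level $\varepsilon+\Delta$ and as a preliminary to the case division. Our contribution is to show that the exit point at level $\varepsilon$ is enough for the whole proof.

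## 2 Main Results

### 2.1 Preservation of First Integrals

Fix $\varepsilon\in(0,\nu)$. By (A2) and (A3), the level set $V^{-1}(\varepsilon)$ is compact and contains no critical point. Hence

$$g(\varepsilon):=\inf_{V(y)=\varepsilon}|\nabla V(y)|>0 .$$

**Lemma 1.** *Let $\gamma:[0,1]\to\mathbb R^n$ be a $C^1$ curve that starts in $U^\varepsilon$ and is not contained in it. Then there is a point $y=\gamma(\tau)$ such that*

$$\gamma([0,\tau])\subseteq U^\varepsilon,\qquad V(y)=\varepsilon,\qquad\langle\nabla V(y),\gamma'(\tau)\rangle\ge0 .$$

*Proof.* Let $\tau:=\inf\{t:\gamma(t)\notin U^\varepsilon\}$. Since $U^\varepsilon$ is compact, it contains $\gamma([0,\tau])$. So there are $t_i>\tau$ with $t_i\to\tau$ and $\gamma(t_i)\notin U^\varepsilon$. For large $i$ these points lie in the open set $U$, and thus $V(\gamma(t_i))>\varepsilon\ge V(y)$. Let $i\to\infty$ in this inequality and in the difference quotient of $V\circ\gamma$ at $\tau$. ∎

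We call (2) *consistent on $U^\varepsilon$* if $Y_h$ is defined there for small $h$ and $Y_h\to Y$ uniformly on $U^\varepsilon$ as $h\to0^+$.

Every method of order $p\ge1$ is consistent. Indeed, let $\varphi_t$ be the flow of $Y$, which maps the compact set $U^\varepsilon$ into itself for $t\ge0$ by (1). As in [1], order $p$ means that

$$|x+hY_h(x)-\varphi_h(x)|\le Ch^{p+1}\qquad(x\in U^\varepsilon,\ 0<h\le h_{\rm loc}). \tag{3}$$

Since $\varphi_h(x)=x+hY(x)+O(h^2)$ uniformly on $U^\varepsilon$, this gives $Y_h=Y+O(h)$ there.

**Theorem 2.** *Under Assumption 1, let $\alpha>0$ and $\varepsilon\in(0,\nu)$, and let (2) be consistent on $U^\varepsilon$. There is $h_0>0$ such that, for $0<h<h_0$ and $x\in U^\varepsilon$, the segment $[x,x+hY_h(x)]$ lies in $U^\varepsilon$. In particular, $U^\varepsilon$ is positively invariant under (2).*

*Proof.* Suppose that the segment leaves $U^\varepsilon$, and take $y$ from Lemma 1. By (1),

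$$0\le\langle\nabla V(y),Y_h(x)\rangle\le-\alpha|\nabla V(y)|^2+|\nabla V(y)|\,|Y_h(x)-Y(y)| .$$

Since $|\nabla V(y)|\ge g(\varepsilon)>0$, it follows that

$$\alpha g(\varepsilon)\le|Y_h(x)-Y(y)|\le|Y_h(x)-Y(x)|+|Y(x)-Y(y)| . \tag{4}$$

As $h\to0^+$, both terms on the right tend to zero uniformly in $x$. The first does so by consistency. The second does so because $Y$ is uniformly continuous on $U^\varepsilon$ and $|x-y|\le h|Y_h(x)|=O(h)$. Hence (4) is impossible for small $h$. ∎

This proves Theorem 1. Given consistency, the argument uses only the continuity of $f$ and $\nabla V$.

**Remark 2.** A different curve gives a threshold that reflects the order of the method. Assume (3), put $e:=x+hY_h(x)-\varphi_h(x)$, and let $K$ be a Lipschitz constant of $Y$ on $U^\varepsilon$. The curve $\gamma(t)=\varphi_{th}(x)+te$ joins $x$ to the next iterate. At an exit point $y=\gamma(\tau)$ we have $|\gamma'(\tau)/h-Y(y)|\le K|e|+|e|/h$. The computation above then gives $\alpha g(\varepsilon)\le(1+Kh)Ch^p$. So $U^\varepsilon$ is positively invariant whenever $h\le h_{\rm loc}$ and $(1+Kh)Ch^p<\alpha g(\varepsilon)$.

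### 2.2 Fixed Gain Selection under Euler Discretization

Set

$$L:=\max_{U^\varepsilon}\|\nabla^2V\|,\qquad F:=\max_{U^\varepsilon}|f| .$$

Here $L>0$. To see this, apply Lemma 1 to a long segment issuing from $x_I$. Taylor's theorem then gives $\varepsilon\le L|y-x_I|^2/2$.

With the scaled gain $\beta=h\alpha$, the Euler step from $x$ is $d:=hf(x)-\beta\nabla V(x)$. By (A1),

$$\langle\nabla V(x),d\rangle=-\beta|\nabla V(x)|^2,\qquad|d|^2=h^2|f(x)|^2+\beta^2|\nabla V(x)|^2. \tag{5}$$

Let $t\in[0,1]$ and $H>0$, and suppose that $[x,x+td]\subseteq U$ with $\|\nabla^2V\|\le H$ on this segment. Put $b:=\beta H$. Taylor's theorem, (5) and $t^2\le t$ give

$$V(x+td)-V(x)\le\frac{t}{2H}\Bigl(H^2h^2|f(x)|^2-b(2-b)|\nabla V(x)|^2\Bigr). \tag{6}$$

Theorem 2 does not apply directly, since $\alpha=\beta/h$ now depends on $h$. However, (6) shows that an escaping step must start where the gradient is $O(h)$. Such a step is too short to reach a point where the gradient is at least $g(\varepsilon)$.

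**Lemma 2.** *Let $\eta\in(0,\nu)$, $x\in U^\eta$, $h,H>0$ and $b=\beta H\in(0,2)$. Suppose that $\|\nabla^2V\|\le H$ on $[x,x+d]\cap U^\eta$ and that*

$$\rho:=\frac{hH|f(x)|}{\sqrt{b(2-b)}}<\frac{g(\eta)}3 .$$

*Then $[x,x+d]\subseteq U^\eta$.*

*Proof.* Otherwise Lemma 1, at level $\eta$, gives an exit point $y=x+\tau d$. We have $\tau>0$, since $y=x$ would give $0\le\langle\nabla V(y),d\rangle=-\beta|\nabla V(y)|^2<0$.

As $[x,y]\subseteq U^\eta$ and $V(y)\ge V(x)$, inequality (6) with $t=\tau$ yields $|\nabla V(x)|\le\rho$. By (5), $H^2|d|^2\le b(2-b)\rho^2+b^2\rho^2\le4\rho^2$. The Hessian bound on $[x,y]$ now gives

$$g(\eta)\le|\nabla V(y)|\le|\nabla V(x)|+H|d|\le3\rho,$$

a contradiction. ∎

Following [1], let $U^\varepsilon_{h,\alpha}$ be the union of the Euler segments $[x,x+d]$ over $x\in U^\varepsilon$. It contains $U^\varepsilon$. Call $\alpha$ *admissible* for $h$ if $U^\varepsilon_{h,\alpha}=U^\varepsilon$. In that case $U^\varepsilon$ is positively invariant.

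**Theorem 3.** *Under Assumption 1, fix $\varepsilon\in(0,\nu)$ and use Euler's method.*

*(i) For every $\beta\in(0,2/L)$, the gain $\alpha=\beta/h$ is admissible whenever*

$$0<h<h_\beta:=\frac{g(\varepsilon)\sqrt{\beta L(2-\beta L)}}{3LF},$$

*where $h_\beta=\infty$ if $F=0$.*

*(ii) For every admissible gain and every $x\in U^\varepsilon$,*

$$V(x+d)\le V(x)+\Bigl(-\beta+\frac L2\beta^2\Bigr)|\nabla V(x)|^2+\frac{h^2L}{2}|f(x)|^2 .$$

*The right-hand side is minimized at $\beta=1/L$, that is, at $\alpha=1/(hL)$. This gain is admissible for $h<h_{1/L}$.*

*Proof.* Part (i) is Lemma 2 with $\eta=\varepsilon$ and $H=L$. For an admissible gain, (6) holds with $t=1$ and $H=L$, which is the bound in (ii). The polynomial $-\beta+L\beta^2/2$ is least at $\beta=1/L$, and (i) applies to this value. ∎

### 2.3 Adaptive Gain Selection under Euler Discretization

Fix $c>1$ and $H_{\min}>0$, and put $H(w):=c\max\{\|\nabla^2V(w)\|,H_{\min}\}$. The adaptive schemes of [1] are

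$$x_{k+1}=x_k+hf(x_k)-\frac{\nabla V(x_k)}{H(x_{j(k)})},\qquad x_0=x_I\in\Lambda, \tag{7}$$

where $j(k)\le k$ is the last index at which the gain was computed, and $j(0)=0$.

The *stepwise* rule has $j(k)=k$. The *periodic* rule with period $T$ [1, Algorithm 1] keeps a counter that starts at zero. If $kh$ is at least the counter, it recomputes the gain and adds $T$ to the counter. After an update at index $j$ the counter is at most $jh+T$, so

$$(k-j(k))\,h\le T . \tag{8}$$

Both rules are handled with the same constants. On $U^\varepsilon$ we have $H_{\min}\le H(w)\le\bar H:=c\max\{L,H_{\min}\}$. By uniform continuity of $\nabla^2V$, choose $r>0$ such that

$$\|\nabla^2V(z)\|\le\|\nabla^2V(w)\|+(c-1)H_{\min}\le H(w)\qquad(z,w\in U^\varepsilon,\ |z-w|\le2r).$$

Since $\nabla V=0$ on $\Lambda$, compactness gives $\eta_0\in(0,\varepsilon]$ and $h_1>0$ such that $h_1F+|\nabla V|/H_{\min}\le r$ on $U^{\eta_0}$. Thus, for $h\le h_1$, a step from $U^{\eta_0}$ with scaled gain at most $1/H_{\min}$ has length at most $r$. Lemma 2 with $b=1$ therefore gives the following statement.

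> $(\ast)$ Let $0<\eta\le\eta_0$, $0<h\le h_1$ and $3h\bar HF<g(\eta)$. If $x,w\in U^\eta$ and $|x-w|\le r$, then the Euler segment from $x$ with $\beta=1/H(w)$ lies in $U^\eta$, and $\|\nabla^2V\|\le H(w)$ on it.

**Theorem 4.** *Under Assumption 1, fix $\varepsilon\in(0,\nu)$, $c>1$ and $H_{\min}>0$. For all sufficiently small $h>0$, the stepwise scheme (7) satisfies $V(x_k)\le\varepsilon$ for every $k\ge0$.*

*Proof.* Apply $(\ast)$ inductively with $\eta=\eta_0$ and $w=x=x_k$. ∎

For the periodic rule it remains to keep $x_k$ within distance $r$ of $x_{j(k)}$. We do this by summing (6) and applying the Cauchy–Schwarz inequality. This is the "improve or localize" device of nonconvex optimization [10].

**Theorem 5.** *Under Assumption 1, fix $\varepsilon\in(0,\nu)$, $c>1$ and $H_{\min}>0$. Suppose that*

$$|\nabla V|\ge\mu V^\theta\quad\text{on }U^\varepsilon \tag{9}$$

*for some $\mu>0$ and $\theta\in[\tfrac12,1)$. There are $T,h_0>0$ such that, for $0<h<h_0$, the periodic scheme (7) with period $T$ satisfies $V(x_k)\le\varepsilon$ for every $k\ge0$.*

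*Proof.* Choose $T>0$ with $2T/H_{\min}+2T^2F^2\le r^2$, and put $\eta:=\bigl((3\bar HF+1)h/\mu\bigr)^{1/\theta}$. Since $\theta<1$, for small $h$ we have $\eta\le\min\{h,\eta_0\}$ and $h\le h_1$. By (9), $g(\eta)\ge\mu\eta^\theta>3h\bar HF$, so $(\ast)$ is available.

We prove by induction that $x_k\in U^\eta$ and $|x_k-x_{j(k)}|\le r$. Both hold for $k=0$. Assume them for all indices below $k$. Then $x_k\in U^\eta$ by $(\ast)$.

Write $j=j(k)$, $m=k-j$, $H=H(x_j)$ and $d_i=x_{i+1}-x_i$. For $j\le i<k$, statement $(\ast)$ allows us to use (6) with $t=b=1$. Combined with (5), this reads

$$|d_i|^2\le\frac2H\bigl(V(x_i)-V(x_{i+1})\bigr)+2h^2|f(x_i)|^2 .$$

We sum over $i$ and use $V(x_j)-V(x_k)\le\eta\le h$ and (8) to obtain

$$|x_k-x_j|^2\le m\sum_{i=j}^{k-1}|d_i|^2\le\frac{2mh}{H_{\min}}+2(mh)^2F^2\le r^2 .$$

This closes the induction, and $V(x_k)\le\eta\le\varepsilon$ for all $k$. ∎

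**Remark 3.** Theorems 4 and 5 of [1] also assume that $\nabla^2V$ is Lipschitz. The latter further assumes $\sup_{U^\delta}|\nabla V|\le C_M\delta^\theta$ for $\delta\in[0,\nu]$, with the same exponent as in (9). That bound is verified in [1, Proposition 6] for constant-rank sums of squares by Morse–Bott theory. Neither assumption is used above.

Moreover, (9) is automatic for analytic $V$. Łojasiewicz's inequality [11] states that near each zero of $V$ one has $|\nabla V|\ge\mu V^\theta$ for some $\mu>0$ and $\theta\in[\frac12,1)$. Cover $\Lambda$ by finitely many such open neighborhoods on which $V\le1$, and take the largest exponent. On the rest of $U^\varepsilon$, the gradient is bounded away from zero by (A3). Theorem 5 therefore holds for every analytic $V$ satisfying Assumption 1.

## 3 Conclusion

Under Assumption 1, the invariance theorem for feedback integrators reduces to inequality (4). An escaping step must differ from the surrogate field by a fixed amount, which a consistent method cannot do for small $h$. For Euler's method, Lemma 2 plays the same role when the gain is of order $1/h$. It gives the fixed and stepwise gain theorems and, under (9), the periodic one.

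The integrators are those of [1], where numerical experiments can be found. We do not claim that our step size thresholds are sharp, and we do not address gain selection for higher-order methods.

## References

[1] J. Bae and D. E. Chang, *Feedback integrators: non-asymptotic invariance for one-step methods and gain selection under Euler discretization*, arXiv:2512.01528.

[2] D. E. Chang, F. Jiménez and M. Perlmutter, *Feedback integrators*, J. Nonlinear Sci. 26 (2016); arXiv:1606.05005.

[3] M. Nagumo, *Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen*, Proc. Phys.-Math. Soc. Japan 24 (1942), 551–559.

[4] J. Breeden, K. Garg and D. Panagou, *Control barrier functions in sampled-data systems*, arXiv:2103.03677.

[5] P. E. Kloeden and J. Lorenz, *Stable attracting sets in dynamical systems and in their one-step discretizations*, SIAM J. Numer. Anal. 23 (1986), 986–995.

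[6] Z. Horváth, Y. Song and T. Terlaky, *Invariance preserving discretization methods of dynamical systems*, arXiv:1607.01106.

[7] P. Giesl, S. Hafstein and I. Mehrabinezhad, *Positively invariant sets for ODEs and numerical integration*, SciTePress, 2023.

[8] C. Fox, A. Mishkin, S. Vaswani and M. Schmidt, *Glocal smoothness: line search and adaptive step sizes can help in theory too!*, arXiv:2506.12648.

[9] Le Duc Hieu, *Convexity of optimization curves: local sharp thresholds, robustness impossibility, and new counterexamples*, arXiv:2509.08954.

[10] C. Jin, P. Netrapalli and M. I. Jordan, *Accelerated gradient descent escapes saddle points faster than gradient descent*, Proc. Conference on Learning Theory, 2018.

[11] S. Łojasiewicz, *Une propriété topologique des sous-ensembles analytiques réels*, in Les Équations aux Dérivées Partielles, CNRS, Paris, 1963, 87–89.
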